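\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[defin]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title[Cracks with fractional dimension]{Quasistatic growth of cracks with fractional dimension in any space dimension and without connectedness}
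\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dal Maso and Morandotti proved the existence of quasistatic evolutions for planar cracks of fractional dimension with a bounded number of components. We extend their theorem to every space dimension and to cracks with infinitely many components, for scalar and linearly elastic energies with $p$-growth. The bound on the components is replaced by two conditions on the uncracked region, which in the plane are strictly weaker. In particular, uniform Gromov hyperbolicity of this region is enough. Counterexamples show that neither condition can be omitted, and that connectedness is not sufficient in dimension three or more.
\end{abstract}
\maketitle

\noindent{\bf 2020 MSC:} Primary 49J45; Secondary 74R10, 46E35, 28A78, 30C65.

\tableofcontents

\section{Introduction}
In the variational theory of brittle fracture of Francfort and Marigo \cite{FM}, a crack $K$ in a body $\Omega\subset\R^d$ evolves by minimizing the sum of the stored elastic energy and of the energy needed to create $K$. For a crack of non-integer dimension $\alpha$, the second term is the Hausdorff measure $\cH^\alpha(K)$. This measure vanishes on smooth hypersurfaces when $\alpha>d-1$, so the model must specify a collection $\cK$ of compact sets along which the material is allowed to break.

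Racca and Toader \cite{RT} treated planar cracks contained in a prescribed fractal set. Dal Maso and Morandotti \cite{DMM} proved that a quasistatic evolution exists for $d=2$ whenever $\cK$ has four properties, where convergence refers to the Hausdorff metric:
\begin{enumerate}
\item[(1)] $\cK$ is compact;
\item[(2)] $\cH^\alpha$ is lower semicontinuous on $\cK$;
\item[(3)] the number of connected components is bounded on $\cK$;
\item[(4)] every extension of a limit of cracks is a limit of extensions of those cracks, with asymptotically no greater cost.
\end{enumerate}
Their theorem covers scalar energies with growth $1<p\le2$ and planar linearized elasticity. Property (3), and the restrictions on $d$ and $p$, come from the stability theory for planar Neumann problems \cite{CD,BV,DMEP} and from Chambolle's density theorem \cite{Ch}, all of which use two-dimensional duality. When $\alpha=d-1$, connectedness can be avoided by working with special functions of bounded variation or deformation \cite{FL,DMFT,FS}. That approach depends on rectifiability and is not available for fractional $\alpha$.

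In this paper we keep (1), (2), and (4), and we replace (3) by conditions that are effective in every dimension. They concern the open set $D_K:=\R^d\setminus(K\cup\partial_N\Omega)$, where $\partial_N\Omega$ is the traction-free part of the boundary (see Definition \ref{adm}):
\begin{enumerate}
\item[(3a)] each component of $D_K$ has a separation property, enjoyed by all Gromov hyperbolic domains, with no uniformity in $K$;
\item[(3b)] if a limit crack separates two regions locally, then the $p$-capacity between these regions across the approximating cracks tends to zero.
\end{enumerate}
Our main result (Theorem \ref{main}) gives a quasistatic evolution under these hypotheses, for all $d\ge2$ and $1<p<\infty$, both for scalar displacements and in linearized elasticity. For $d=2$ and $p\le2$, property (3) implies (3a) and (3b), so both existence theorems of \cite{DMM} are special cases.

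There is also a single geometric sufficient condition: the components of $D_K$ are Gromov hyperbolic with a constant independent of $K$. It applies for $p\le d$, hence to three-dimensional linearized elasticity, and for every $p$ if $\Omega$ has connected exterior. In Section \ref{sec-ex} we use it for cracks made of infinitely many fractal hypersurfaces, none of which follows a prescribed path.

Some substitute for (3) is needed. We prove in Theorem \ref{counter} that there may be no evolution at all if either (3a) or (3b) is omitted, and that for $d\ge3$ the same can happen under (1)--(4).

The main step is a stability theorem for the equilibrium problem (Theorem \ref{stab}), proved without duality. We first replace a displacement by finitely many rigid motions, glued together, in the parts of the body that lie behind narrow passages. This is an adaptation to the symmetrized gradient of the inner extension method, which Koskela and Zhang \cite{KZ}, Koskela, Rajala, and Zhang \cite{KRZ}, and Nandi \cite{Na} used to prove density theorems in Sobolev spaces. In particular, the use of inner balls to block these parts comes from \cite{KRZ}. We then express the resulting function through characteristic functions of local components of $D_K$, which (3b) allows us to transfer to nearby cracks.

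Density results were used to prove stability in the plane by Giacomini and Trebeschi \cite{GT}. Earlier stability theorems in higher dimension concern cracks satisfying uniform cone or Lipschitz-type conditions \cite{Gi,FR}, or uniform domains \cite{HRT}. Once stability is known, the evolution is obtained in Section \ref{sec-ev} by the time discretization of \cite{DMT,DMM}; see also \cite{MR}.

\section{Preliminaries and main result}
Fix $d\ge2$, $0<\alpha<d$, and $1<p<\infty$. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $\partial_N\Omega\subset\partial\Omega$ be closed, and let $\partial_D\Omega:=\partial\Omega\setminus\partial_N\Omega$. A \emph{crack} is a non-empty compact subset of $\overline\Omega$. Convergence of compact sets always refers to the Hausdorff distance $d_\cH$. We write $|A|$ for Lebesgue measure, and $MB$ for the ball $B$ dilated by the factor $M$ about its center. Functions, and their derivatives, are extended by zero outside the open set on which they are defined.

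We treat two cases together. In the first, $u$ is scalar, $\cD u:=\nabla u$, and $\cR$ is the space of constants. In the second, $u$ is $\R^d$-valued, $\cD u:=\frac12(\nabla u+\nabla u^\top)$, and $\cR$ is the space of infinitesimal rigid motions. Let $\V$ be the space in which $\cD u$ takes its values, and for $U$ open let
\[
L^{\cD,p}(U):=\{u\in L^p_{\rm loc}(U):\cD u\in L^p(U;\V)\}.
\]
If $U$ is a bounded Lipschitz domain, then $L^{\cD,p}(U)=W^{1,p}(U)$, and the inequalities of Poincar\'e and Korn (see, e.g., \cite{GS}) give
\begin{equation}\label{korn}
\min_{a\in\cR}\|u-a\|_{W^{1,p}(U)}\le c_U\|\cD u\|_{L^p(U)}.
\end{equation}

Let $f\colon\Omega\times\V\to[0,\infty)$ be measurable in $x$, and strictly convex and of class $C^1$ in $\xi$. We assume that
\begin{equation}\label{growth}
c_1|\xi|^p-b_0(x)\le f(x,\xi)\le c_2|\xi|^p+b_0(x),\qquad |\partial_\xi f(x,\xi)|\le c_2|\xi|^{p-1}+b_1(x),
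\end{equation}
with $c_1,c_2>0$, $b_0\in L^1(\Omega)$, and $b_1\in L^{p/(p-1)}(\Omega)$. Linearized elasticity corresponds to $p=2$ and $f(x,\xi)=\frac12\mathbb C(x)\xi{:}\xi$. For $w\in W^{1,p}(\Omega)$ and a crack $K$ we set
\begin{gather*}
\cA(w,K):=\{u\in L^{\cD,p}(\Omega\setminus K):u=w\text{ on }\partial_D\Omega\setminus K\},\\
\cE^{\rm tot}(u,K):=\int_{\Omega\setminus K}f(x,\cD u)\,dx+\cH^\alpha(K).
\end{gather*}
The boundary condition is understood in the sense of traces. With $D_K:=\R^d\setminus(K\cup\partial_N\Omega)$, it says that $u-w$ belongs to
\[
V(K):=\{v\in L^{\cD,p}(D_K):v=0\text{ a.e.\ outside }\Omega\}.
\]

For a domain $U\subsetneq\R^d$ and $x,y\in U$, let $\delta(x):=\dist(x,\partial U)$, and let $\lambda(x,y)$ be the infimum of the diameters of the paths from $x$ to $y$ in $U$. Then $\lambda$ is a metric whose open balls are path connected. Moreover $\lambda(x,y)\ge|x-y|$, with equality if the segment $[x,y]$ lies in $U$.

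\begin{defin}[Separation property]\label{sep}
A domain $U\subsetneq\R^d$ has the \emph{separation property} with constant $C\ge1$ if any two of its points are joined by a path $\gamma\subset U$ such that, for every path $\sigma\subset U$ with the same endpoints,
\begin{equation}\label{eq-sep}
\diam\gamma\le C\diam\sigma\qquad\text{and}\qquad\lambda(z,\sigma)\le C\delta(z)\quad\text{for all }z\in\gamma.
\end{equation}
\end{defin}

\begin{remark}\label{known}
A domain is Gromov hyperbolic if the geodesic triangles of the quasihyperbolic metric $|dx|/\delta(x)$ are uniformly thin. In such a domain the quasihyperbolic geodesics satisfy \eqref{eq-sep}, with $C$ depending only on $d$ and on the hyperbolicity constant. The second inequality follows from the ball separation condition \cite{BHK,BB}. The first is the diameter form of the Gehring--Hayman inequality \cite{ZRG} (see also \cite{Na}).

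Uniform domains are Gromov hyperbolic \cite{BHK}, and conformal maps preserve hyperbolicity quantitatively \cite{GO,BHK}. By the mapping theorems of Riemann and Koebe, simply connected domains $U\subsetneq\R^2$ therefore have the separation property with an absolute constant, and finitely connected ones have it with some constant.
\end{remark}

If $P$ and $P'$ are disjoint closed balls in a bounded open set $A$, we define
\[
\capa_p(P,P';A):=\inf\Big\{\int_A|\nabla\chi|^p\,dx:\chi\in W^{1,p}(A),\ \chi=1\text{ on }P,\ \chi=0\text{ on }P'\Big\}.
\]

\begin{defin}[Conditions on the cracks]\label{adm}
Let $\cK$ be a collection of cracks, and let $\cK_{\rm fin}:=\{K\in\cK:\cH^\alpha(K)<\infty\}$. We consider the following conditions.
\begin{enumerate}
\item[(1)] $\cK$ is compact.
\item[(2)] $\cH^\alpha$ is lower semicontinuous on $\cK$.
\item[(3a)] For $K\in\cK_{\rm fin}$, each component of $D_K$ has the separation property, with a constant that may depend on $K$ and on the component.
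\item[(3b)] Let $K_n\to K$ in $\cK_{\rm fin}$, let $B$ be an open ball, and let $P,P'\subset B$ be closed balls lying in different components of $2B\cap D_K$. Then $\capa_p(P,P';B\cap D_{K_n})\to0$.
\item[(4)] If $H_n,H,K\in\cK$ and $H_n\to H\subset K$, there are $K_n\in\cK$ such that $K_n\supset H_n$, $K_n\to K$, and $\limsup_n\cH^\alpha(K_n\setminus H_n)\le\cH^\alpha(K\setminus H)$.
\end{enumerate}
We say that $\cK$ satisfies {\rm(U)} if {\rm(3a)} holds with one constant for all cracks and all components.
\end{defin}

\begin{defin}[Quasistatic evolution]\label{evol}
Let $w\in AC([0,T];W^{1,p}(\Omega))$. A \emph{quasistatic evolution} is a map $t\mapsto(u(t),K(t))$ on $[0,T]$, with $K(t)\in\cK_{\rm fin}$ and $u(t)\in\cA(w(t),K(t))$, such that
\begin{itemize}
\item[(a)] $K(s)\subset K(t)$ whenever $s\le t$;
\item[(b)] for every $t$, $\cE^{\rm tot}(u(t),K(t))\le\cE^{\rm tot}(\hat u,\hat K)$ whenever $K(t)\subset\hat K\in\cK$ and $\hat u\in\cA(w(t),\hat K)$;
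\item[(c)] $t\mapsto\cE^{\rm tot}(u(t),K(t))$ is absolutely continuous, and its derivative equals $\int_\Omega\partial_\xi f(x,\cD u(t))\cdot\cD\dot w(t)\,dx$ for a.e.\ $t$.
\end{itemize}
\end{defin}

We can now state the main result.

\begin{theorem}\label{main}
Let $\cK$ satisfy {\rm(1)}, {\rm(2)}, and {\rm(4)}. Assume one of the following:
\begin{itemize}
\item[(A)] $\cK$ satisfies {\rm(3a)} and {\rm(3b)};
\item[(B)] $\cK$ satisfies {\rm(U)}, and $\R^d\setminus\overline\Omega$ is connected.
\end{itemize}
Let $w\in AC([0,T];W^{1,p}(\Omega))$, and let $K_0\in\cK_{\rm fin}$ and $u_0\in\cA(w(0),K_0)$ satisfy {\rm(b)} at $t=0$. Then there is a quasistatic evolution with $(u(0),K(0))=(u_0,K_0)$.
\end{theorem}

Part (i) of the next proposition shows that Theorem \ref{main} contains the existence theorems of \cite{DMM}. The proof is at the end of Section \ref{sec-conv}.

\begin{proposition}\label{suff}
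Conditions {\rm(3a)} and {\rm(3b)} hold in each of the following cases:
\begin{itemize}
\item[(i)] $d=2$, $p\le2$, $\partial_N\Omega$ has finitely many components, and the number of components of $K$ is bounded on $\cK$;
\item[(ii)] $p\le d$ and $\cK$ satisfies {\rm(U)}.
\end{itemize}
\end{proposition}

The following theorem, proved in Section \ref{sec-counter}, shows that both conditions are needed.

\begin{theorem}\label{counter}
Let $d-1<\alpha<d$, $\Omega=B(0,1)$, $\partial_N\Omega=\emptyset$, $\cD=\nabla$, $f(x,\xi)=|\xi|^2$, $w(t,x)=tx_1$, and $T=2$. There are a collection $\cK$ satisfying {\rm(1)}, {\rm(2)}, {\rm(4)}, and an initial datum satisfying {\rm(b)}, for which no quasistatic evolution exists. If $d=2$, we may require either one of {\rm(3a)} and {\rm(3b)} in addition. If $d\ge3$, we may require that all cracks in $\cK$ be connected.
\end{theorem}

\section{Examples of admissible collections of compact sets}\label{sec-ex}
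We construct, in every dimension, a collection of cracks with infinitely many components, each of which can grow along a continuum of paths. The idea of perturbing a fractal curve by Lipschitz functions is taken from \cite[Section 3]{DMM}.

Let $d-1<\alpha<d$ and $s:=\alpha-d+2\in(1,2)$. Fix $\beta\colon\R\to\R^2$ such that
\begin{equation}\label{holder}
c_\beta^{-1}|t-t'|^{1/s}\le|\beta(t)-\beta(t')|\le c_\beta|t-t'|^{1/s}\qquad\text{for all }t,t'\in\R,
\end{equation}
for instance an unbounded curve of von Koch type. Let $Q:=[0,1]^{d-2}$; if $d=2$, the variable $y\in Q$ is to be omitted. By \eqref{holder}, $\cH^s(\beta(I))$ and $\cH^\alpha(\beta(I)\times Q)$ are comparable to the length of the interval $I$.

Let $I_j:=[4^{-j},2\cdot4^{-j}]$ and $\kappa>0$. A \emph{parameter} is a sequence $\pi=(a_j,\psi_j)_{j\ge1}$, where $a_j\in I_j$ and $\psi_j\colon I_j\to W^{2,\infty}(Q;\R^2)$ is $\kappa$-Lipschitz with $\psi_j(4^{-j})=0$. Define
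\[
K(\pi):=(\{\beta(0)\}\times Q)\cup\bigcup_{j\ge1}\{(\beta(t)+\psi_j(t)(y),\,y):4^{-j}\le t\le a_j,\ y\in Q\}.
\]
Let $\Omega$ be a ball containing all these sets, and let $\partial_N\Omega=\emptyset$.

\begin{proposition}\label{example}
If $\kappa$ is small, the collection of all $K(\pi)$ satisfies {\rm(1)}, {\rm(2)}, {\rm(4)}, and {\rm(U)}. Hence Theorem \ref{main} applies to it for every $1<p<\infty$.
\end{proposition}

We first examine the unperturbed sets $\Sigma_\pi:=\beta(J_\pi)\times Q$, where $J_\pi:=\{0\}\cup\bigcup_j[4^{-j},a_j]$. In this section $c$ denotes constants that depend only on $\beta$ and $d$.

\begin{lemma}\label{model}
The domain $\R^d\setminus\Sigma_\pi$ has the separation property with a constant independent of $\pi$.
\end{lemma}

\begin{proof}
By \eqref{holder}, $\beta(\R)\cup\{\infty\}$ is a quasicircle, so its complementary domains $G^\pm$ are uniform \cite{MS}. This means that any two points $x,x'$ of one of them are joined by a path of length at most $c|x-x'|$, on which the length from each point to the nearer endpoint is at most $c$ times its distance from the boundary. By a limiting argument the endpoints may be taken in the closure.

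The domains $H^\pm:=G^\pm\times\R^{d-2}$ are uniform too. Indeed, to join two points at distance $r$, move in the first factor to distance $r$ from the boundary, then along a segment in the second factor, and then in the first factor again. This proves \eqref{eq-sep} for two points of $\R^d\setminus\Sigma_\pi$ that lie both in $\overline{H^+}$ or both in $\overline{H^-}$.

Let $\Sigma:=\beta(\R)\times\R^{d-2}$. We claim that, given $(\beta(t),y)\in\Sigma\setminus\Sigma_\pi$ and $r>0$, there is $z\in\Sigma$ within distance $cr$ of this point with $\dist(z,\Sigma_\pi)\ge r/c$. If $y\notin Q$, it suffices to move $y$ away from $Q$. If $t\notin J_\pi$, by \eqref{holder} it suffices to find $t'$ with $|t'-t|\le\rho:=r^s$ and $\dist(t',J_\pi)\ge\rho/8$. When $\rho>2t$ we take $t'=t-\rho$. When $\rho\le2t$ we use that the component of $\R\setminus J_\pi$ containing $t$ has length at least $t/2$.

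Now let $x\in H^+$, $x'\in H^-$, and $r:=\lambda(x,x')$. A path of diameter at most $2r$ between them crosses $\Sigma\setminus\Sigma_\pi$, and the claim provides a point $z$. Join $x$ to $z$ and $z$ to $x'$ by uniform paths. The resulting path has diameter at most $cr$. Each of its points $\zeta$ satisfies either $\lambda(\zeta,\{x,x'\})\le c\delta(\zeta)$ or $|\zeta-z|\le c\delta(\zeta)$. In the latter case $\delta(\zeta)\ge r/c$, so the former inequality holds again with a larger $c$. This gives \eqref{eq-sep}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
Let $J:=\{0\}\cup\bigcup_jI_j$. Define $\psi:=\psi_j$ on $I_j$ and $\psi(0):=0$. Since $\|\psi_j(t)\|\le\kappa4^{-j}$ and $\dist(I_j,I_l)\ge4^{-j}/2$ for $l>j$, the function $\psi$ is $3\kappa$-Lipschitz on $J$. On $\beta(J)\times Q$ set
\[
\Phi_\pi(\beta(t),y):=(\beta(t)+\psi(t)(y),\,y).
\]
By \eqref{holder}, $\Phi_\pi-{\rm id}$ is $\frac12$-Lipschitz if $\kappa$ is small. By Kirszbraun's theorem, $\Phi_\pi$ extends to a $2$-bi-Lipschitz homeomorphism of $\R^d$. As $K(\pi)=\Phi_\pi(\Sigma_\pi)$, Lemma \ref{model} gives (U).

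The parameters form a compact subset of $\prod_j\big(I_j\times C(I_j;C^1(Q;\R^2))\big)$, and $\pi\mapsto K(\pi)$ is continuous. This gives (1).

For two parameters $\pi,\pi'$ let $\eta:=\sup|\nabla_y(\psi-\psi')|$. By \eqref{holder}, the map $\Phi_{\pi'}\circ\Phi_\pi^{-1}$ has Lipschitz constant at most $1+2\eta+cr^{s-1}$ on subsets of $K(\pi)$ of diameter $r$. Therefore
\[
\cH^\alpha(K(\pi'))\le(1+2\eta)^\alpha\,\cH^\alpha(K(\pi))+c\sum_j|a_j-a_j'|.
\]
It follows that $\cH^\alpha$ is finite and continuous on the collection, which gives (2).

Next we show that $K(\pi)\subset K(\pi')$ implies
\begin{equation}\label{incl}
a_j\le a_j'\qquad\text{and}\qquad\psi_j=\psi_j'\text{ on }[4^{-j},a_j]\qquad\text{for all }j.
\end{equation}
For small $\kappa$, pieces with different indices $j$ are disjoint from each other and from $\{\beta(0)\}\times Q$, even if they come from different parameters. Fix $j$ and $y$. The corresponding slices are simple arcs starting at $\beta(4^{-j})$, so the first is an initial subarc of the second. By the Lipschitz estimate above, applied with $y$ fixed, the part of either arc parametrized by $[4^{-j},t]$ has measure $\cH^s(\beta([4^{-j},t]))$. This is strictly increasing in $t$. Hence the two parametrizations agree, and \eqref{incl} follows.

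Finally, let $K(\pi_n)\to K(\pi)\subset K(\pi')$, with $\pi_n=(a_{n,j},\psi_{n,j})_j$. Define $\pi_n'$ by $a'_{n,j}:=\max\{a_{n,j},a_j'\}$ and
\[
\psi'_{n,j}(t):=\begin{cases}\psi_{n,j}(t)&\text{if }t\le a_{n,j},\\ \psi_{n,j}(a_{n,j})+\psi_j'(t)-\psi_j'(a_{n,j})&\text{if }t>a_{n,j}.\end{cases}
\]
Every cluster point of $\pi_n$ represents $K(\pi)$, so \eqref{incl} gives $\pi_n'\to\pi'$. Thus $K(\pi_n)\subset K(\pi_n')\to K(\pi')$, and (4) follows from the continuity of $\cH^\alpha$.
\end{proof}

\section{Convergence of minimizers}\label{sec-conv}
For a crack $K$ with $|K|=0$, in particular for $K\in\cK_{\rm fin}$, let
\[
X(K):=\{\cD v:v\in V(K)\}\subset L^p(\Omega;\V).
\]
This subspace is closed, by Lemma \ref{weak} below. By \eqref{growth}, the functional $\cF(\Phi):=\int_\Omega f(x,\Phi)\,dx$ is strictly convex, coercive, and of class $C^1$ on $L^p(\Omega;\V)$. It therefore has a unique minimizer $\Xi(w,K)$ on $\cD w+X(K)$. This is the strain of every displacement of minimal energy in $\cA(w,K)$. The purpose of this section is to prove the following theorem.

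\begin{theorem}\label{stab}
Assume {\rm(A)} or {\rm(B)}, and let $K_n\to K$ in $\cK_{\rm fin}$. Then every element of $X(K)$ is the strong limit in $L^p(\Omega;\V)$ of a sequence $\Phi_n\in X(K_n)$. If also $w_n\to w$ in $W^{1,p}(\Omega)$, then $\Xi(w_n,K_n)\to\Xi(w,K)$ strongly in $L^p(\Omega;\V)$.
\end{theorem}

The proof requires three lemmas. The first is standard (cf.\ \cite[Lemma 4.1]{DMT}) and needs no geometric hypothesis.

\begin{lemma}\label{weak}
Let $K_n\to K$ be cracks of Lebesgue measure zero. If $\Phi_n\in X(K_n)$ and $\Phi_n\rightharpoonup\Phi$ in $L^p$, then $\Phi\in X(K)$.
\end{lemma}

\begin{proof}
Write $\Phi_n=\cD v_n$ with $v_n\in V(K_n)$, and let $U$ be a component of $D_K$. Fix a closed ball $P\subset U$, chosen outside $\overline\Omega$ if $U\not\subset\Omega$. By \eqref{korn} there are $a_n\in\cR$ such that $v_n-a_n$ is bounded in $L^p(P)$; we take $a_n=0$ if $U\not\subset\Omega$. Every Lipschitz domain $U'$ with $P\subset U'\Subset U$ lies in $D_{K_n}$ for large $n$, and $v_n-a_n$ is bounded in $W^{1,p}(U')$ by \eqref{korn}. A subsequence thus converges weakly in $W^{1,p}_{\rm loc}(U)$ to a function $v$ with $\cD v=\Phi$ in $U$ and $v=0$ outside $\Omega$. Doing this in each component gives $v\in V(K)$.
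\end{proof}

The second lemma is the inner extension announced in the introduction. Given a domain $U$ and $x_0\in U$, for $0<t<\delta(x_0)$ we denote by $W_t$ the component of $\{x\in U:\delta(x)>t\}$ that contains $x_0$. These sets increase to $U$ as $t\downarrow0$.

\begin{lemma}\label{inner}
Let $U$ be a domain with non-empty compact boundary which has the separation property with constant $C$, and let $x_0\in U$. There is $c_0=c_0(C,d,p)>1$ with the following property. If $0<c_0\eps<\delta(x_0)$ and $u\in L^{\cD,p}(W_{\eps/c_0})$, then there are a finite partition of unity $\phi_0$, $(\phi_z)_{z\in S}$ on $U$, made of $\lambda$-Lipschitz functions with $1_{W_{c_0\eps}}\le\phi_0\le1_{W_\eps}$, and elements $a_z\in\cR$, such that
\[
u_\eps:=\phi_0u+\sum_{z\in S}\phi_za_z
\]
satisfies
\begin{equation}\label{eq-inner}
\int_U|\cD u_\eps-\phi_0\cD u|^p\,dx\le c_0\int_{W_{\eps/c_0}\cap\{\delta<c_0\eps\}}|\cD u|^p\,dx.
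\end{equation}
\end{lemma}

\begin{proof}
All paths are taken in $U$. The letter $c$ denotes constants depending only on $C,d,p$, and $c_0$ is chosen at the end, larger than all constants that occur.

\emph{Step 1: the regions behind inner balls.} The set $\partial W_\eps\subset\{\delta=\eps\}$ is compact. Let $S_0$ be a maximal $\eps/2$-separated subset of it, and let $R:=(C+1)\eps$. For $z\in S_0$ set
\[
N_z:=\{x:\lambda(x,z)<R\},\qquad T_z:=\{x:\text{every path from $x$ to $x_0$ meets }N_z\}.
\]
Then $N_z\subset T_z$. By concatenating paths we see that
\begin{equation}\label{exit}
\text{every path from a point of $T_z$ to a point outside $T_z$ meets $N_z$.}
\end{equation}

The sets $T_z$ cover $U\setminus W_\eps$. Indeed, if $x\notin W_\eps$, the path $\gamma$ of Definition \ref{sep} from $x$ to $x_0$ contains a point $z'\in\partial W_\eps$. Choose $z\in S_0$ with $\lambda(z,z')=|z-z'|\le\eps/2$. Every path $\sigma$ from $x$ to $x_0$ then satisfies $\lambda(z,\sigma)\le C\eps+\eps/2<R$.

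Let $S\subset S_0$ be minimal with $\bigcup_{z\in S}T_z=\bigcup_{z\in S_0}T_z$. Then $T_{z'}\not\subset T_z$ for distinct $z,z'\in S$. Define
\[
\psi_z:=\big(1-\lambda(\cdot,T_z)/\eps\big)^+,\qquad\psi_0:=1-\max_{z\in S}\psi_z,\qquad\Psi:=\psi_0+\sum_{z\in S}\psi_z\ge1,
\]
and let $\phi_z:=\psi_z/\Psi$ and $\phi_0:=\psi_0/\Psi$. These functions are $\lambda$-Lipschitz, and $\phi_0=0$ outside $W_\eps$. By \eqref{exit},
\begin{equation}\label{collar}
x\notin T_z\ \text{ and }\ \psi_z(x)>0\quad\Longrightarrow\quad\lambda(x,z)<R+\eps.
\end{equation}
The set $W_{R+2\eps}$ does not meet $N_z$, hence it does not meet $T_z$. By \eqref{collar}, every $\psi_z$ vanishes on it, so $\phi_0=1$ there.

\emph{Step 2: only nearby centers interact.} We claim that, for $z,z'\in S$,
\begin{equation}\label{near}
\psi_z\psi_{z'}\not\equiv0\quad\Longrightarrow\quad\lambda(z,z')\le2R+2\eps.
\end{equation}
Suppose $\lambda(z,z')>2R+2\eps$, so that $\lambda(N_z,N_{z'})>2\eps$. Since $N_{z'}$ is path connected, by \eqref{exit} it is either contained in $T_z$ or disjoint from it. In the first case $T_{z'}\subset T_z$, which is excluded. Thus $N_{z'}\cap T_z=\emptyset$, and likewise $N_z\cap T_{z'}=\emptyset$.

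From any point of $U$ there is a path that ends in one of the two inner balls without meeting the other. By \eqref{exit} and what we just proved, that point cannot belong to both $T_z$ and $T_{z'}$. Hence these sets are disjoint. By \eqref{exit} again, every path between them meets both $N_z$ and $N_{z'}$, so it has diameter greater than $2\eps$. This proves \eqref{near}.

Since $S$ is $\eps/2$-separated, at most $c$ of the functions $\psi_z$ are positive at any point. Moreover $\nabla\psi_z=0$ a.e.\ outside $\{0<\psi_z<1\}$. It follows that $|\nabla\phi_0|,|\nabla\phi_z|\le c/\eps$ a.e.

\emph{Step 3: choice of the $a_z$.} Let $\kappa:=1/(4C+4)$. For $y\in W_{2\kappa\eps}$, the scaled form of \eqref{korn} gives $a_y\in\cR$ with
\begin{equation}\label{ball}
\|u-a_y\|_{L^p(B(y,\kappa\eps))}\le c\eps\|\cD u\|_{L^p(B(y,\kappa\eps))}.
\end{equation}
Fix $z\in S$, let $N_z^*:=\{x:\lambda(x,z)\le2R+2\eps\}$, and let $y\in N_z^*\cap\overline{W_\eps}$. The path $\gamma$ of Definition \ref{sep} from $z$ to $y$ has diameter at most $c\eps$. The same points are also joined by a path $\sigma\subset W_{\eps/2}$. For $\zeta\in\gamma$, the second inequality in \eqref{eq-sep} then gives $\eps/2<(C+1)\delta(\zeta)$. Hence $\gamma\subset W_{2\kappa\eps}$.

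Using a maximal $\kappa\eps/4$-separated subset of $\gamma$, we find a chain of at most $c$ points of $\gamma$, from $z$ to $y$, with consecutive distances at most $\kappa\eps$. We apply \eqref{ball} at these points and compare consecutive elements of $\cR$ on the intersection of the two balls. Since these elements are affine, we obtain
\[
\|a_y-a_z\|_{L^p(B(z,2R+3\eps))}\le c\eps\|\cD u\|_{L^p(G_z)},\qquad G_z:=W_{\kappa\eps}\cap B(z,c\eps).
\]
The set $N_z^*\cap W_\eps$ is covered by at most $c$ balls of radius $\kappa\eps$ centered in it. Together with \eqref{ball}, this gives
\begin{equation}\label{chain}
\|u-a_z\|_{L^p(N_z^*\cap W_\eps)}+\sum_{z'\in S\cap N_z^*}\|a_{z'}-a_z\|_{L^p(N_z^*)}\le c\eps\|\cD u\|_{L^p(G_z)}.
\end{equation}

\emph{Step 4: the estimate.} Let $\odot$ denote the ordinary product in the scalar case, and the symmetrized tensor product otherwise. Then
\[
r_\eps:=\cD u_\eps-\phi_0\cD u=u\odot\nabla\phi_0+\sum_{z'\in S}a_{z'}\odot\nabla\phi_{z'}.
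\]
This vanishes a.e.\ outside the union of the sets $\{0<\psi_z<1\}$, and each of these is contained in $N_z^*$ by \eqref{collar}. The gradients of the partition of unity sum to zero, so we may subtract $a_z$ from $u$ and from every $a_{z'}$. By \eqref{near},
\[
|r_\eps|\le\frac c\eps\Big(|u-a_z|1_{W_\eps}+\sum_{z'\in S\cap N_z^*}|a_{z'}-a_z|\Big)\qquad\text{a.e.\ on }\{0<\psi_z<1\}.
\]
The sets $G_z$ have bounded overlap and lie in $W_{\kappa\eps}\cap\{\delta<c\eps\}$. Hence \eqref{eq-inner} follows from \eqref{chain}.
\end{proof}

The third lemma transfers $\lambda$-Lipschitz functions to nearby domains. Let $F_n\to F$ be non-empty compact subsets of $\R^d$ of Lebesgue measure zero. We denote by $\cL$ the set of scalar $v\in W^{1,p}(\R^d\setminus F)$ for which there are $v_n\in W^{1,p}(\R^d\setminus F_n)$ with $(v_n,\nabla v_n)\to(v,\nabla v)$ in $L^p(\R^d)$. By a diagonal argument, $\cL$ is a closed subspace. It contains all functions of $W^{1,p}$ with compact support in $\R^d\setminus F$.

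We call $h\colon\R^d\setminus F\to\R$ \emph{inner Lipschitz} if it is bounded, has bounded support, and satisfies $|h(x)-h(y)|\le L\diam\sigma$ for some $L$ and every path $\sigma\subset\R^d\setminus F$ with endpoints $x,y$. A compact set $Z$ has zero $p$-capacity if there are $\varphi_k\in C_c^\infty(\R^d)$, equal to $1$ near $Z$, with $\varphi_k\to0$ in $W^{1,p}$. Finite sets have this property when $p\le d$.

\begin{lemma}\label{transfer}
Let $M\ge1$, and let $Z$ be a compact set of zero $p$-capacity. Suppose that
\begin{equation}\label{localcap}
\capa_p(P,P';B\setminus F_n)\to0
\end{equation}
whenever $B$ is an open ball with $\overline{MB}\cap Z=\emptyset$ and $P,P'\subset B$ are closed balls in different components of $MB\setminus F$. Then $\cL$ contains every inner Lipschitz function.
\end{lemma}

\begin{proof}
Let $B$ be a ball as in the statement, let $\theta\in C_c^\infty(B)$, and let $A$ be a component of $MB\setminus F$. We first show that $\theta1_A\in\cL$.

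Let $A_1,A_2,\dots$ be the components of $B\setminus F$ contained in $A$, and let $A_1',A_2',\dots$ be the others. The claim is trivial if one of the two lists is empty. Otherwise, by \eqref{localcap} and truncation, there are $\chi_n^{ij}\in W^{1,p}(B\setminus F_n;[0,1])$, equal to $1$ on a fixed ball in $A_i$ and to $0$ on a fixed ball in $A_j'$, with $\nabla\chi_n^{ij}\to0$ in $L^p$. The Poincar\'e inequality on relatively compact Lipschitz subdomains shows that $\chi_n^{ij}$ tends to $1$ in $L^p(A_i)$ and to $0$ in $L^p(A_j')$. Therefore $\chi_n^N:=\max_{i\le N}\min_{j\le N}\chi_n^{ij}$ satisfies $\nabla\chi_n^N\to0$ in $L^p$ as $n\to\infty$, and
\[
\limsup_{n\to\infty}\int_B|\chi_n^N-1_A|^p\,dx\le\Big|B\setminus\bigcup_{i\le N}(A_i\cup A_i')\Big|.
\]
The right-hand side tends to zero as $N\to\infty$, because $|F|=0$. A diagonal sequence $\theta\chi_n^{N(n)}$ shows that $\theta1_A\in\cL$. Summing over $A$, we get
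\begin{equation}\label{step}
\theta g\in\cL\quad\text{if $g$ is bounded and constant on each component of }MB\setminus F.
\end{equation}

Now let $h$ be inner Lipschitz. Since $(1-\varphi_k)h\to h$ in $W^{1,p}(\R^d\setminus F)$, we may assume that $h$ vanishes near $Z$. For small $t>0$, take a smooth partition of unity $(\theta_i)$ on $\R^d$, subordinate to balls $B_i$ of radius $t$ with bounded overlap, such that $|\nabla\theta_i|\le c/t$.

If $h=0$ on $B_i\setminus F$, set $g_i:=0$. For the finitely many other indices we have $\overline{MB_i}\cap Z=\emptyset$. On each component of $MB_i\setminus F$ we then let $g_i$ be one of the values that $h$ takes there. In all cases $|g_i-h|\le2MLt$ on $B_i\setminus F$. By \eqref{step}, $h_t:=\sum_i\theta_ig_i$ belongs to $\cL$. Moreover $h_t\to h$ uniformly, the supports are uniformly bounded, and
\[
|\nabla h_t|=\Big|\sum_i(g_i-h)\nabla\theta_i\Big|\le cML\qquad\text{in }\R^d\setminus F.
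\]
Thus $h_t\rightharpoonup h$ in $W^{1,p}(\R^d\setminus F)$. A closed subspace is weakly closed, so $h\in\cL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Set $F_n:=K_n\cup\partial_N\Omega$ and $F:=K\cup\partial_N\Omega$. Fix an open ball $B_0\supset\overline\Omega$. The open set $G:=B_0\setminus\overline\Omega$ is Lipschitz and has finitely many components.

The strong limits of sequences $\Phi_n\in X(K_n)$ form a closed subspace. It is therefore enough to approximate $\cD v$ when $v\in V(K)$ vanishes outside a single component $U$ of $D_K$. Fix $x_0\in U$. We shall find $z_n\in L^{\cD,p}(D_{K_n})$ such that
\begin{equation}\label{goal}
\cD z_n\to\cD v\ \text{ in }L^p(\R^d),\qquad z_n\to0\ \text{ in }W^{1,p}(G).
\end{equation}
The boundary values can then be corrected as in \cite{DMM}: extend $z_n|_G$ to $\tilde z_n\in W^{1,p}(B_0)$ with $\tilde z_n\to0$, and set $v_n:=(z_n-\tilde z_n)1_{B_0}$. Then $v_n\in V(K_n)$ and $\cD v_n\to\cD v$.

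\emph{Case} (A). Let $v_\eps$ be given by Lemma \ref{inner} in $U$, and let it be zero in the other components. By \eqref{eq-inner} and dominated convergence, $\cD v_\eps\to\cD v$ in $L^p$ as $\eps\to0$. On each compact subset of $D_K$ we have $v_\eps=v$ for small $\eps$.

The function $\phi_0v$ belongs to $W^{1,p}$ and has compact support in $U$. The function $\sum_z\phi_za_z$ vanishes outside $U\setminus W_{c_0\eps}$, which is bounded for small $\eps$ because $\partial U$ is compact and $d\ge2$. Its scalar components are thus inner Lipschitz. By (3b), Lemma \ref{transfer} applies with $M=2$ and $Z=\emptyset$, so the scalar components of $v_\eps$ belong to $\cL$.

A diagonal argument now gives $z_n\in W^{1,p}(D_{K_n})$ such that $\cD z_n\to\cD v$ in $L^p$, and $z_n\to0$ in $L^p$ on a fixed ball in each component of $G$. Since $\cD v=0$ in $G$, \eqref{goal} follows from \eqref{korn}.

\emph{Case} (B). Choose $\eps_n\downarrow0$ with $d_\cH(F_n,F)/\eps_n\to0$. For large $n$, let $U_n$ be the component of $D_{K_n}$ containing $x_0$, and let $W_t^n$ be the corresponding subdomains. By (U), the constant $c_0$ of Lemma \ref{inner} can be taken independent of $n$. For large $n$ we have
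\[
W_{2c_0\eps_n}\subset W^n_{c_0\eps_n}\subset W^n_{\eps_n/c_0}\subset U.
\]
We may therefore apply Lemma \ref{inner} to $v$ in the domain $U_n$, with $\eps=\eps_n$. Let $z_n$ be the resulting function, set equal to zero in the other components of $D_{K_n}$. By \eqref{eq-inner},
\[
\|\cD z_n-\cD v\|_{L^p(\R^d)}\le c\,\|\cD v\|_{L^p(U\setminus W_{2c_0\eps_n})}\to0.
\]
Since $G$ is connected, \eqref{korn} gives \eqref{goal} after we subtract an element of $\cR$ from $z_n$.

It remains to prove the convergence of $\Xi_n:=\Xi(w_n,K_n)$ to $\Xi:=\Xi(w,K)$. By the approximation just obtained and by minimality, $\limsup_n\cF(\Xi_n)\le\cF(\Xi)$. Thus $\Xi_n$ is bounded in $L^p$. Its weak cluster points lie in $\cD w+X(K)$ by Lemma \ref{weak}. Lower semicontinuity and uniqueness give $\Xi_n\rightharpoonup\Xi$ and $\cF(\Xi_n)\to\cF(\Xi)$. For a strictly convex integrand, these two facts imply that $\Xi_n\to\Xi$ in measure and $f(\cdot,\Xi_n)\to f(\cdot,\Xi)$ in $L^1$ \cite[Theorem 3]{Vi}. By \eqref{growth}, $|\Xi_n|^p$ is equi-integrable, so the convergence is strong.
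\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
Condition (3a) is immediate in case (ii). In case (i) it follows from Remark \ref{known}, since the components of $D_K$ are finitely connected.

Let $K_n\to K$ in $\cK_{\rm fin}$, and let $F_n$ and $F$ be as in the previous proof. To prove (3b) we are free to pass to subsequences. We begin by checking the hypothesis of Lemma \ref{transfer}.

In case (ii), let $Z:=\emptyset$ and let $C$ be the constant in (U). In case (i), let $C$ be the absolute constant for simply connected domains, and pick one point in each component of $F_n$. Along a subsequence, these finite sets converge to a finite set $Z$. In both cases let $M:=2C+2$, and let $B,P,P'$ be as in Lemma \ref{transfer}.

Set $O:=\R^d$ in case (ii) and $O:=MB$ in case (i). For large $n$, all components of $O\setminus F_n$ have the separation property with constant $C$. Indeed, in case (i) no component of $F_n$ is contained in $MB$, so the components of $MB\setminus F_n$ are simply connected.

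If the centers of $P$ and $P'$ cannot be joined in $B\setminus F_n$, the capacity in \eqref{localcap} is zero. Otherwise, let $\gamma_n$ be the path between them given by Definition \ref{sep} in the relevant component of $O\setminus F_n$. Its diameter is at most $C\diam B$, so $\gamma_n\subset MB$. Hence $\gamma_n$ contains a point $y_n\in F$. By \eqref{eq-sep}, the closed ball $Z_n$ with center $y_n$ and radius $Cd_\cH(F_n,F)$ meets every path between the two centers in $B\setminus F_n$.

The balls $Z_n$ shrink and stay away from $P\cup P'$. As $p\le d$, there are smooth $\eta_n$, equal to $0$ near $Z_n$ and to $1$ on $P\cup P'$, with $\nabla\eta_n\to0$ in $L^p$. Let $A_n$ be the component of $B\setminus(F_n\cup Z_n)$ that contains $P$. The functions $\eta_n1_{A_n}$ prove \eqref{localcap}.

Now let $B,P,P'$ be as in (3b). Let $A$ be the component of $2B\setminus F$ containing $P$, and take $\theta\in C_c^\infty(2B)$ equal to $1$ on $B$. The function $\theta1_A$ is inner Lipschitz. By Lemma \ref{transfer} there are $v_n\in W^{1,p}(B\setminus F_n)$ with $v_n\to1_A$ and $\nabla v_n\to0$ in $L^p(B)$. Take $\eta\in C_c^\infty(B\setminus F)$ equal to $1$ on $P\cup P'$. The functions $v_n+\eta(1_A-v_n)$ show that $\capa_p(P,P';B\setminus F_n)\to0$.
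\end{proof}

\section{Quasistatic evolution}\label{sec-ev}
In this section we deduce Theorem \ref{main} from Theorem \ref{stab}. For $t\in[0,T]$ and $K\in\cK_{\rm fin}$, write $\Xi(t,K):=\Xi(w(t),K)$ and set
\begin{gather*}
e(t,K):=\cF(\Xi(t,K)),\qquad\cE(t,K):=e(t,K)+\cH^\alpha(K),\\
\cP(t,K):=\langle\cF'(\Xi(t,K)),\cD\dot w(t)\rangle.
\end{gather*}
By Theorem \ref{stab}, $\Xi$ and $e$ are continuous on $[0,T]\times\cK_{\rm fin}$, and $\cP(t,\cdot)$ is continuous for a.e.\ $t$. Since $e(t,K)\le\cF(\cD w(t))$, \eqref{growth} gives
\begin{equation}\label{dom}
|\cP(t,K)|\le c\|\dot w(t)\|_{W^{1,p}(\Omega)},
\end{equation}
with $c$ independent of $t$ and $K$. The functional $\cF'(\Xi(t,K))$ vanishes on $X(K)$. By convexity, $e(t,K)-e(s,K)$ therefore lies between the values of $\cF'(\Xi(s,K))$ and of $\cF'(\Xi(t,K))$ at $\cD w(t)-\cD w(s)$. Consequently
\begin{equation}\label{power}
\cE(t,K)-\cE(s,K)=\int_s^t\cP(\tau,K)\,d\tau.
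\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $t_n^i:=iT/n$ and $K_n^0:=K_0$. For $i=1,\dots,n$, let $K_n^i$ minimize $\cE(t_n^i,\cdot)$ among the cracks in $\cK_{\rm fin}$ that contain $K_n^{i-1}$. A minimizer exists by (1), (2), and the continuity of $e$. Let $\tau_n(t)$ be the largest node $t_n^i\le t$, and let $K_n(t)$ be the corresponding crack. Comparing $K_n^i$ with $K_n^{i-1}$ and using \eqref{power}, we get
\begin{equation}\label{discrete}
\cE(t,K_n(t))\le\cE(0,K_0)+\int_0^t\cP(s,K_n(s))\,ds.
\end{equation}
In particular, $\cH^\alpha(K_n(t))$ is uniformly bounded.

We apply Helly's theorem to the monotone functions $t\mapsto\dist(x,K_n(t))$, for $x$ in a countable dense set. Along a subsequence, $K_n(t)\to K(t)$ for every $t$. The limit satisfies (a), has $K(0)=K_0$, and is continuous in $t$ outside a countable set. By (1) and (2), $K(t)\in\cK_{\rm fin}$. Choose $u(t)\in\cA(w(t),K(t))$ with $\cD u(t)=\Xi(t,K(t))$. The hypothesis on the initial datum allows us to take $u(0)=u_0$.

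To prove (b), it suffices to consider $\hat K\in\cK_{\rm fin}$ with $\hat K\supset K(t)$. Let $\hat K_n\supset K_n(t)$ be given by (4). These cracks belong to $\cK_{\rm fin}$ for large $n$, and by minimality
\[
e(\tau_n(t),K_n(t))\le e(\tau_n(t),\hat K_n)+\cH^\alpha(\hat K_n\setminus K_n(t)).
\]
In the limit we obtain $\cE(t,K(t))\le\cE(t,\hat K)$, which is (b).

Condition (c) is equivalent to
\begin{equation}\label{balance}
\cE(t,K(t))=\cE(0,K_0)+\int_0^t\cP(s,K(s))\,ds\qquad\text{for all }t.
\end{equation}
The inequality $\le$ follows from \eqref{discrete}, by (2), \eqref{dom}, and dominated convergence. For the converse, let $s_i:=it/k$. By (b) and \eqref{power},
\[
\cE(s_{i-1},K(s_{i-1}))\le\cE(s_{i-1},K(s_i))=\cE(s_i,K(s_i))-\int_{s_{i-1}}^{s_i}\cP(s,K(s_i))\,ds.
\]
We sum over $i=1,\dots,k$ and let $k\to\infty$. Since $K(\cdot)$ is continuous almost everywhere, dominated convergence gives the inequality $\ge$ in \eqref{balance}.
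\end{proof}

\section{Collections without quasistatic evolutions}\label{sec-counter}
We conclude with the proof of Theorem \ref{counter}. The collection will contain mutually incomparable cracks that become favorable at times accumulating at $1$ from above. The extensions required by (4) will exist, but they will release too little energy ever to be used.

For a crack $K\subset\Omega$ with $|K|=0$, write the minimal elastic energy at time $t$ as $t^2(|\Omega|-g(K))$. The function $g$ is non-negative and increasing, and it is upper semicontinuous by Lemma \ref{weak}. Compact sets $N$ with $\cH^{d-1}(N)=0$ are removable for Sobolev functions, so $g(N)=0$ and $g(K\cup N)=g(K)$.

\begin{proof}[Proof of Theorem \ref{counter}]
We treat three cases together: in case I, $d=2$ and we want (3a); in case II, $d=2$ and we want (3b); in case III, $d\ge3$ and we want connected cracks. Let $K_0:=\{0\}$ in cases I and II, and let $K_0$ be the segment $[0,e_1/2]$ in case III.

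\emph{Step 1: building blocks.} For $0<\rho<1/2$ we have $g(\partial B(0,\rho))>0$, as shown by the function $u$ equal to $x_1$ outside the ball and to $0$ inside. If $d=2$, the circle also has a totally disconnected compact subset $S$ with $g(S)>0$. Indeed, points have zero capacity, so there is $\varphi\in W_0^{1,2}(\Omega)$ of arbitrarily small norm which equals $1$ on an open set $O$ containing a dense subset of the circle. We take $S:=\partial B(0,\rho)\setminus O$ and test with $(1-\varphi)u$.

There are also compact sets with any prescribed positive measure $\cH^\alpha$ and arbitrarily small diameter. To obtain them, place $k^d$ disjoint copies of size comparable to $1/k$ of a set of positive finite measure in the unit cube. The total measure is comparable to $k^{d-\alpha}$, and it suffices to rescale. These sets can be taken totally disconnected, by starting from a Cantor set. They can also be taken connected, by starting from a continuum and adding segments.

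Starting from $\rho_1:=1/4$, we make the following choices inductively. Let $S_i$ be $\partial B(0,\rho_i)$ in cases I and III, and a totally disconnected subset as above in case II. Set $m_i:=(1+1/i)g(S_i)$ and $y_i:=\rho_ie_1/2$. Choose a compact set $G_i$ with $y_i\in G_i\subset B(y_i,\rho_i/8)$ and $\cH^\alpha(G_i)=m_i$, totally disconnected in case II and connected otherwise. By upper semicontinuity of $g$, we can take $\diam G_i$ and $\rho_{i+1}<\rho_i/8$ so small that
\begin{equation}\label{small}
g(S_i\cup G_i)<m_i\qquad\text{and}\qquad g(G_i\cup L)<m_i/4
\end{equation}
for every compact $L\subset\overline B(0,\rho_{i+1})$ with $|L|=0$. In particular, $m_{i+1}\le m_i/2$.

For $n>i$, let $N_{i,n}$ be a $1/n$-dense subset of $S_i$. We take it finite in cases I and II, and a connected finite union of circular arcs containing $\rho_ie_1$ in case III. Let $\cK$ consist of $K_0$ and of the sets
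\[
A_i:=K_0\cup S_i\cup G_i,\qquad C_{i,n}:=N_{i,n}\cup G_i\cup\bigcup_{j\ge n}A_j\qquad(1\le i<n).
\]
In case I, all complementary components of these sets are finitely connected, so (3a) holds. In case II, the sets are compact and totally disconnected, so they separate no disc and (3b) is vacuous. In case III, they are connected.

\emph{Step 2: conditions {\rm(1)}, {\rm(2)}, and {\rm(4)}.} Every sequence in $\cK$ has a subsequence $H_k$ of one of three types:
\begin{itemize}
\item $H_k$ is constant;
\item $H_k=C_{i,n_k}$ with $i$ fixed and $n_k\to\infty$, so that $H_k\to A_i$;
\item $H_k\subset\bigcup_{j\ge n_k}A_j$ with $n_k\to\infty$, so that $H_k\to K_0$.
\end{itemize}
Since $\alpha>d-1$, we have $\cH^\alpha(A_i)=m_i$ and $\cH^\alpha(C_{i,n})=m_i+\sum_{j\ge n}m_j$. Thus $\cK$ is compact, and $\cH^\alpha$ is finite and continuous on it.

By this continuity, (4) only requires extensions $K_k\supset H_k$ that converge to a given $K\supset\lim_kH_k$. Since we can always choose the extension closest to $K$, it suffices to consider the three types. For the first type take $K_k=K$, and if $K=\lim_kH_k$ take $K_k=H_k$. In the remaining cases of the second type, $K=C_{l,n}$ with $n\le i$, and $K$ itself contains $H_k$. For the third type and large $k$, take $K_k=K$ if $K=C_{l,n}$, and $K_k=C_{l,n_k}$ if $K=A_l$.

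\emph{Step 3: non-existence.} The pair $(0,K_0)$ has zero energy, so it satisfies (b) at $t=0$. Suppose that a quasistatic evolution starts from it. The power in (c) equals $2t(|\Omega|-g(K(t)))\le2t|\Omega|$. Integrating, we obtain
\begin{equation}\label{afford}
\cH^\alpha(K(t))\le t^2g(K(t))\qquad\text{for }0\le t\le2.
\end{equation}
By \eqref{small}, $4g(C_{i,n})<m_i\le\cH^\alpha(C_{i,n})$. Hence $K(t)$ is never one of the sets $C_{i,n}$.

If $t>1$, then $t^2g(A_i)\ge t^2g(S_i)>m_i$ for large $i$, so (b) excludes $K(t)=K_0$. The sets $A_i$ are mutually incomparable. By (a), there is therefore a single $i$ such that $K(t)=A_i$ for all $t\in(1,2]$. Letting $t\downarrow1$ in \eqref{afford} gives $m_i\le g(A_i)=g(S_i\cup G_i)$, which contradicts \eqref{small}.
\end{proof}

\end{document}
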